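\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sharp Worst-Case Bounds on the Regions and Shells of Traffic Models for Perturbed Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu and Mazo model the traffic of a linear periodic event-triggered control (PETC) loop, under a perturbation bounded by $W$, by cutting the state space into cones and concentric shells. We determine how large such models must be in the worst case. We call a model $\lambda$-tight if, from each state of norm at most $R$, it only predicts sequences of inter-event times that can be produced from that state by a perturbation bounded by $\lambda W$ and state errors up to $(\lambda-1)W$ at the events. Fix $\lambda>1$ and let $\rho=R/W$. Every loop of order $n\geq2$ that has a maximum inter-event time and, up to the perturbation, contracts a norm from event to event has a $\lambda$-tight model with $O(\rho^{n-1})$ regions in $O(\log^2\rho)$ shells. For each $n\geq 2$ we construct such a loop for which both orders are necessary: the first for regions of any shape, the second for any choice of cones and spherical shells. Using the same cones in every shell raises the worst-case size to $\Theta(\rho^{n-1}\log^2\rho)$. For state feedback with a relative threshold and a controllable perturbation channel, the same orders hold with no state errors allowed.
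\end{abstract}

\section{Introduction}

When several control loops share a wireless network, each transmission takes channel time and battery charge. Event-triggered control (ETC) saves both by transmitting only when the held measurement has become too inaccurate \cite{tabuada}. Periodic event-triggered control (PETC) performs this test only at the ticks of a clock \cite{heemels}. The resulting traffic is irregular, and a scheduler needs a model of it in order to avoid conflicts.

In \cite{kolarijani}, Kolarijani and Mazo obtain such a model by dividing the state space into cones, following \cite{fiter}. For unperturbed PETC, Gleizer and Mazo instead group the states by their next inter-event time \cite{scalable}, which gives a number of states independent of the dimension. They extend the prediction horizon by using sequences of inter-event times \cite{bisimulation}, and they give examples of chaotic traffic in \cite{chaos}.

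These constructions use the fact that the timing depends only on the direction of the state. This fails under a bounded perturbation, which dominates the timing near the origin, see e.g.\ \cite{borgers}. In \cite{fu}, Fu and Mazo therefore intersect $q_1$ cones with $q_2$ concentric shells, obtaining a partition shaped like a dartboard. They prove that the model contains the true traffic and observe that finer partitions can be less conservative. The choice of $q_1$, $q_2$ and the radii is left to the designer.

To ask how many regions are needed, one must say how conservative a model may be. We follow Liu \cite{liu}, who places a finite abstraction between a system and a more strongly perturbed copy of it. His construction uses a uniform grid and does not aim at minimal size. If $W$ bounds the perturbation and $R$ bounds the initial state, such a grid has order $\rho^n$ cells, where $\rho=R/W$ and $n$ is the dimension. Delimpaltadakis and Gleizer \cite{information} prove lower bounds on the size of abstractions by rate-distortion theory. Their bounds concern deterministic systems and the error in the state trajectory. They do not cover a model that only has to predict the timing, and only up to the uncertainty caused by a perturbation.

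In this work, we find the worst-case size of traffic models that overstate the perturbation by at most a fixed factor $\lambda$ from every initial state (Definition \ref{def:tight}). We consider loops of order $n\geq2$ that have a maximum inter-event time and contract a norm from event to event (Assumption \ref{ass:contraction}). We first construct a dartboard with $O(\rho^{n-1})$ regions and $O(\log^2\rho)$ shells, whose cones become coarser towards the origin. We then give, for each $n$, a stable state-feedback loop for which neither order can be improved. The bound on the regions applies to every partition, including those based on inter-event times. The bound on the shells holds however many cones are used. In particular, the natural choice of $O(\log\rho)$ geometrically spaced spheres overstates the perturbation of this loop by a power of $\rho$. The example also shows that the product structure of \cite{fu} costs a factor of order exactly $\log^2\rho$. Finally, it shows that two other features of \cite{fu} can each prevent a bounded $\lambda$: the interval outputs and, for $n\geq3$, the particular cones.

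The example uses an expanding map that encodes its initial condition in spite of an imprecise threshold, as in the $\beta$-encoders of \cite{daubechies}. Counting the states that it separates is an entropy argument of a familiar kind, see e.g.\ \cite{savkin}. The bound on the shells needs a different argument, in which we construct paths of the model that drift inwards without leaving their current shell. One step of it is a growth lemma of the type used for piecewise expanding and hyperbolic maps \cite{lasota,chernov}, which we prove in the form required.

Section \ref{sec:notation} fixes the notation and Section \ref{sec:problem} states the problem. Section \ref{sec:upper} contains the construction. Section \ref{sec:lower} contains the example, the lower bounds and the main result, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

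We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $[z]_j$ for the $j$-th entry of a vector $z$, and $e_1$ for the first unit vector. A cone is any set invariant under multiplication by positive scalars. A word is a finite sequence of positive integers, called letters. Logarithms are natural. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend on the control loop but not on $R$, $W$, $\lambda$ or the model.

\begin{lemma}[{\cite[Theorem 1.31]{higham}}]\label{lem:log}
A real square matrix with no eigenvalue in $(-\infty,0]$ has a real logarithm whose eigenvalues have imaginary parts in $(-\pi,\pi)$.
\end{lemma}

\section{Problem definition}\label{sec:problem}

We consider the PETC loops of \cite{fu}, formed by a linear plant with perturbation $w$, a linear discrete-time controller and a sampling period $h$. Let $x\in\mathbb{R}^n$, $n\geq2$, collect the plant and controller states at an event. Until the next event, the state after $k$ periods is
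\begin{equation*}
\xi_x(k)=M(k)x+\Theta(k),
\end{equation*}
where $M(k)$ is a matrix and $\Theta(k)$ is a bounded linear function of $w\in\mathcal{L}_\infty$. The event condition holds when a given quadratic form in $(\xi_x(k),x)$ is positive. As permitted in \cite{fu}, we use a global maximum inter-event time $\bar k$. Thus the inter-event time is the first $k\in\{1,\dots,\bar k-1\}$ at which the event condition holds, and it is $\bar k$ if there is none.

We write $x\xrightarrow{k}_Wx'$ if some $w$ with $\|w\|_{\mathcal{L}_\infty}\leq W$ gives the inter-event time $k$ and $\xi_x(k)=x'$. By homogeneity,
\begin{equation}\label{eq:scaling}
x\xrightarrow{k}_Wx'\quad\Longrightarrow\quad tx\xrightarrow{k}_{tW}tx',\qquad t>0.
\end{equation}

\begin{assumption}\label{ass:contraction}
There are a norm $\|\cdot\|$ and constants $\theta\in(0,1)$, $b>0$ such that, for all $W\geq0$, $x\xrightarrow{k}_Wx'$ implies $\|x'\|\leq\theta\|x\|+bW$.
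\end{assumption}

An important special case is the \emph{relative-threshold loop}. Its dynamics between events are $\dot\xi=A\xi+Bx+Ew$, where $x$ is the held state and $B$ includes the feedback gain. Its event condition is
\begin{equation}\label{eq:rule}
|\xi-x|^2>\sigma\left(|\xi|^2+\kappa^2|x|^2\right),\qquad\sigma\in(0,1),\ \kappa\in[0,1].
\end{equation}
For $\kappa=0$ this is the condition of \cite{tabuada}. For $\kappa>0$ it is the quadratic form of \cite{fu} with $C_p=I$ and the static controller $D_c=\kappa I$. Completing the square turns (\ref{eq:rule}) into
\begin{equation}\label{eq:ball}
|\xi-cx|>r|x|,\qquad c:=\frac1{1-\sigma},\quad r:=c\sqrt{\sigma\left(1+\kappa^2(1-\sigma)\right)}<c.
\end{equation}

\begin{definition}[Run]
A $(W,\Delta)$-run from $x$ with word $k_0\cdots k_{N-1}$ is a sequence $x_0,\dots,x_N$ such that $|x_0-x|\leq\Delta$ and, for each $i<N$, there is $x_i'$ with $x_i\xrightarrow{k_i}_Wx_i'$ and $|x_{i+1}-x_i'|\leq\Delta$. The set of words of such runs is $\mathcal{T}(x;W,\Delta)$.
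\end{definition}

The true traffic from $x$ is $\mathcal{T}(x;W,0)$. Runs are finite, so it makes no difference to require also $w\in\mathcal{L}_2$, as is done in \cite{fu}.

\begin{definition}[Traffic model]
A traffic model for the bound $W>0$ consists of a finite partition of $\mathbb{R}^n$ into regions and a set of labelled transitions between regions. This set must contain $([x],k,[x'])$ whenever $x\xrightarrow{k}_Wx'$, where $[x]$ is the region of $x$. The \emph{quotient model} of a partition has only these transitions. We write $\mathrm{Tr}([x])$ for the set of words that label paths starting at $[x]$.
\end{definition}

The model of \cite{fu} attaches an interval of inter-event times to each region. We read it as a traffic model in which each transition carries every label in the interval of its source region.

\begin{definition}[Tightness]\label{def:tight}
Given $R$ and $\lambda>1$, a traffic model is \emph{$\lambda$-tight} if
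\begin{equation*}
\mathrm{Tr}([x])\subseteq\mathcal{T}(x;\lambda W,(\lambda-1)W)\quad\text{for all }|x|\leq R.
\end{equation*}
It is \emph{strictly $\lambda$-tight} if $\mathrm{Tr}([x])\subseteq\mathcal{T}(x;\lambda W,0)$ for all $|x|\leq R$.
\end{definition}

\begin{remark}
As in \cite{fu}, the scheduler is assumed to know the current region. Every traffic model satisfies $\mathcal{T}(x;W,0)\subseteq\mathrm{Tr}([x])$, so a timing pattern that it excludes cannot occur. A strictly $\lambda$-tight model, conversely, excludes every pattern that is impossible from the current state under the bound $\lambda W$.
\end{remark}

\begin{definition}[Dartboard]
A model is a \emph{dartboard with $q_2$ shells} if there are radii $0=R_0<\dots<R_{q_2}=\infty$ such that each region is the intersection of a cone with a shell $\{R_{j-1}\leq|x|<R_j\}$. It is a \emph{product dartboard} if all shells are divided by the same $q_1$ cones, as in \cite{fu}. The origin is added to one of the innermost regions.
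\end{definition}

Throughout, $\rho:=R/W\geq2$ and $L:=\log\rho$.

\begin{problem}
Find how the numbers of regions and shells required by a $\lambda$-tight model grow with $\rho$, in the worst case over loops of order $n$ that satisfy Assumption \ref{ass:contraction}.
\end{problem}

\section{Construction of a tight traffic model}\label{sec:upper}

\subsection{State set}

By (\ref{eq:scaling}) we may take $W=1$ and $R=\rho$. The partition depends on a tolerance $\eta\in(0,1]$ and on constants $R_c$, $C_1$, $\delta_*$, $N_0$ supplied by Lemma \ref{lem:rescale}. Let $J$ be the least positive integer with $2^JR_c>C_1\rho$. The set $\{|x|\geq2^JR_c\}$ is a single region. The \emph{core} $\{|x|<R_c\}$ is divided by shells and cones into regions of diameter at most $\eta$.

What remains is the union of the annuli $\{2^{J-j}R_c\leq|x|<2^{J-j+1}R_c\}$, $j=1,\dots,J$, numbered from the outside. We divide annulus $j$ into $\lceil1/\delta_j\rceil$ shells of equal logarithmic width, where
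\begin{equation}\label{eq:widths}
\delta_j:=\min\left\{\delta_*,\ \frac{\log\lambda}{6N_0}\left(\frac1{j^2}+\frac1J\right)\right\}.
\end{equation}
We divide these shells by cones whose intersections with the unit sphere have diameter at most $\eta/(2^{J-j+1}R_c)$. A uniform grid on the faces of the cube $[-1,1]^n$ achieves this with at most $C(2^{J-j}/\eta)^{n-1}$ polyhedral cones.

If $x$ and $y$ lie in the same bounded region, then
\begin{equation}\label{eq:cell}
x=e^ty+p,\qquad|p|\leq\eta,
\end{equation}
with $t=0$ in the core and $|t|\leq\delta_j$ in annulus $j$. In the latter case one takes $e^t=|x|/|y|$.

\begin{remark}
The term $1/j^2$ in (\ref{eq:widths}) keeps the shells few in the outer annuli, where the cones are numerous. The term $1/J$ limits the total number of shells.
\end{remark}

\subsection{Transition relation}

We use the quotient model of this partition. Its outer regions are much longer than $W$ in the radial direction. By (\ref{eq:scaling}), however, a radial error can be exchanged for a change in the size of the perturbation.

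\begin{lemma}\label{lem:rescale}
Under Assumption \ref{ass:contraction}, there are $R_c$, $C_1$, $\delta_*$, $N_0$, depending only on the loop, such that this model satisfies $\mathrm{Tr}([x])\subseteq\mathcal{T}(x;\sqrt\lambda,\eta\sqrt\lambda)$ for all $|x|\leq\rho$.
\end{lemma}

For relative-threshold loops, the remaining state errors can be absorbed in the perturbation. This takes more than controllability, because each event state enters two consecutive event conditions.

\begin{lemma}\label{lem:jumps}
Consider a relative-threshold loop that satisfies Assumption \ref{ass:contraction} and has $(A,E)$ controllable. For every $\lambda_0>1$ there is $\eta_0>0$ such that $\mathcal{T}(x;W,\eta_0W)\subseteq\mathcal{T}(x;\lambda_0W,0)$ for all $x$ and all $W>0$.
\end{lemma}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption \ref{ass:contraction} hold and $\lambda>1$. There is a $\lambda$-tight dartboard with at most $C_\lambda\rho^{n-1}$ regions and at most $C_\lambda(L+L^2/\log\lambda)$ shells. There is also a $\lambda$-tight product dartboard with the same shells and at most $C_\lambda\rho^{n-1}$ cones. Under the hypotheses of Lemma \ref{lem:jumps}, both can be taken strictly $\lambda$-tight. The constant $C_\lambda$ depends only on the loop and on $\min\{\lambda,4\}$.
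\end{theorem}

\section{Worst-case example}\label{sec:lower}

\subsection{The loop}

Let $d:=n-1$, and let $U$ be the orthogonal map $Uz:=([z]_2,\dots,[z]_d,-[z]_1)$ of $\mathbb{R}^d$, so that $U^d=-I$. Define
\begin{equation*}
\beta_1:=1-\frac1{10d},\qquad\beta_2:=1+\frac1{5d},\qquad\beta:=\sqrt{\beta_1\beta_2},\qquad\mu:=(5/4)^{1/d}.
\end{equation*}
Then $\beta>1$, and $\beta_2<\mu$ because $e^{1/5}<5/4$. Consider the two similarities and the two boxes
\begin{equation*}
f_1(z):=\beta_1Uz,\qquad f_2(z):=\beta_2U(z+\sqrt5\,e_1),\qquad
\mathcal{K}:=\prod_{j=1}^d\mu^{1-j}[-5,4],\qquad\mathcal{K}_0:=\frac{\beta_2}{\mu}\mathcal{K}.
\end{equation*}
For $n=2$ these are $f_1(z)=-0.9z$ and $f_2(z)=-1.2(z+\sqrt5)$ on $\mathcal{K}=[-5,4]$. We design a loop in which the direction of the state follows $f_1$ when $[z]_1$ is above a threshold close to $1$, and $f_2$ otherwise.

Let $m$ be the unit vector along $(1,\beta_1,\dots,\beta_1^{d-1})$, and define the unit vector $v:=(\frac45,\frac35m)\in\mathbb{R}\times\mathbb{R}^d$. A telescoping sum gives
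\begin{equation}\label{eq:chi}
v^{\mathrm{T}}\big(0,(I-\beta_1U)z\big)=\chi[z]_1,
\end{equation}
where $\chi>0$ depends only on $d$. We use the linear coordinates $(s,u)$ defined by $x=sv+(0,u)$. For a small $\varepsilon>0$, put $a:=(c-r)(1+\chi\varepsilon)$ and
\begin{equation*}
M_1(s,u):=\left(as,\ a\beta_1Uu\right),\qquad
M_2(s,u):=\left(a^2s,\ a^2\beta_2U(u+\sqrt5\,\varepsilon s\,e_1)\right).
\end{equation*}
When $s>0$, we call $s$ the \emph{height} of $x$ and $z:=u/(\varepsilon s)$ its \emph{direction}. Thus $M_k$ multiplies the height by $a^k$ and applies $f_k$ to the direction.

\begin{lemma}\label{lem:loop}
For each $n\geq2$ there is $\sigma_0>0$ with the following property. If $\sigma\in(0,\sigma_0)$, $\kappa\in[0,1]$, $h>0$ and $0<\varepsilon\leq r^2$, then there is a relative-threshold loop with $E=I$, $\bar k=2$, $M(1)=M_1$ and $M(2)=M_2$. It satisfies Assumption \ref{ass:contraction}, is globally exponentially stable, and has a finite $\mathcal{L}_2$-gain from $w$ to $\xi$. For $w=0$, condition (\ref{eq:rule}) holds at $k=2$ for every $x\neq0$.
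\end{lemma}

The last statement means that the choice $\bar k=2$ does not alter the unperturbed traffic. From now on we fix such a loop, with $\varepsilon$ as small as specified in the Appendix.

\subsection{Number of regions}

For a word $k_0k_1\cdots$ put $\alpha_i:=a^{k_0+\dots+k_{i-1}}$ and $P_i:=\beta_{k_0}\cdots\beta_{k_{i-1}}$. We first describe runs that remain large compared with the perturbation.

\begin{lemma}\label{lem:runs}
There is $C_0$ with the following property. Let $x$ have height $s$ and direction $z\in\mathcal{K}_0$, and let $V\geq0$. Consider a $(V,V)$-run $x_0,\dots,x_N$ from $x$ with $\alpha_Ns\geq C_0V$. Then the directions $z_i$ of the $x_i$ lie in $\mathcal{K}$, and:
\begin{enumerate}
\item[(a)] $|z_0-z|\leq CV/s$ and $|z_{i+1}-f_{k_i}(z_i)|\leq CV/(\alpha_{i+1}s)$;
\item[(b)] if $k_i=1$ and $i+d<N$, then $k_{i+d}=2$;
\item[(c)] $P_j/P_i\geq\beta^{j-i}/C$ for $i\leq j\leq N$.
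\end{enumerate}
\end{lemma}

Differences in direction grow faster than the height decays. The timing therefore reveals the initial direction down to the level of the perturbation.

\begin{lemma}\label{lem:separation}
Let $x,\tilde x$ have heights in $[R/4,2R]$ and directions $z,\tilde z\in\mathcal{K}_0$, and let $V>0$. If all prefixes of some infinite sequence belong to both $\mathcal{T}(x;V,V)$ and $\mathcal{T}(\tilde x;V,V)$, then $|z-\tilde z|\leq CV/R$.
\end{lemma}

\begin{theorem}[Lower bound on the regions]\label{thm:regions}
In every $\lambda$-tight traffic model of this loop, at least $(\rho/\lambda)^{n-1}/C$ regions meet the sphere $\{|x|=R\}$.
\end{theorem}

The same lemma identifies two features of \cite{fu} that refinement cannot repair.

\begin{corollary}\label{cor:features}
A $\lambda$-tight model of this loop has $\lambda\geq\rho/C$, regardless of its size, in each of the following cases.
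\begin{enumerate}
\item[(i)] Each transition carries all labels that occur at its source region, as happens with interval outputs.
\item[(ii)] $n\geq3$, the loop is written in orthonormal coordinates in which $v=(1,0,1,0,\dots,0)/\sqrt2$, and the model is a dartboard with the cones of \cite{fu}. These are obtained by dividing each coordinate plane $([x]_i,[x]_{i+1})$ into finitely many sectors and choosing one sector per plane.
\end{enumerate}
The model with a single region is strictly $C\rho$-tight.
\end{corollary}

\subsection{Number of shells}

A dartboard does not record where the state lies within its shell. Its paths can therefore drift inwards, and reach the zone where the perturbation dominates before the true state does. A typical shell has logarithmic width of order $L/q_2$, and the descent takes order $L$ events. This suggests a total drift of order $L^2/q_2$. The next theorem shows that no placement of the radii avoids it.

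\begin{theorem}[Lower bound on the shells]\label{thm:shells}
If a dartboard with $q_2$ shells is a $\lambda$-tight model of this loop, then
\begin{equation*}
\log\lambda\ \geq\ \frac1C\min\left\{L,\frac{L^2}{q_2}\right\}-C.
\end{equation*}
The same holds for shells bounded by level sets of any fixed positive definite quadratic form, with $C$ depending also on that form.
\end{theorem}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix $n\geq2$ and $\lambda>1$, and let $\rho\to\infty$. For the loop of this section, with constants depending on the loop and on $\lambda$:
\begin{enumerate}
\item the least number of regions of a $\lambda$-tight traffic model is $\Theta(\rho^{n-1})$;
\item the least number of shells of a $\lambda$-tight dartboard is $\Theta(\log^2\rho)$;
\item the least number of regions of a $\lambda$-tight product dartboard is $\Theta(\rho^{n-1}\log^2\rho)$.
\end{enumerate}
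One dartboard attains the first two orders simultaneously. Moreover, uniformly for $4\leq\lambda\leq\rho^{1/C}$, the least number of shells is $\Theta(\log^2\rho/\log\lambda)$. For this loop, all these statements also hold for strict tightness. The upper bounds for $\lambda$-tightness hold for every loop of order $n$ that satisfies Assumption \ref{ass:contraction}.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case size of tight traffic models for perturbed PETC loops that satisfy Assumption \ref{ass:contraction}. Cones and shells, as proposed in \cite{fu}, attain the optimal order once the transitions are labelled and the cones have small diameter and are adapted to each shell. No other shape of region improves this order.

The lower bounds concern the worst case. Particular loops may admit much smaller models, and our constants may grow quickly with $n$. We have counted regions and have not studied the cost of computing the transitions. The bound on the shells is proved for spheres and ellipsoids, and other shapes remain to be examined. It would also be useful to know the corresponding sizes for a scheduler that observes only the event times.

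\section*{Appendix}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:rescale}}]
Choose $\delta_*\in(0,1]$ and $\theta'$ with $\theta e^{\delta_*}<\theta'<1$. Take a path from $[x]$ with labels $k_i$. By the definition of the quotient model, there are points $y_0=x$ and $x_i\in[y_i]$ with $x_i\xrightarrow{k_i}_1y_{i+1}$. As long as $|y_i|<2^JR_c$, (\ref{eq:cell}) gives $x_i=e^{t_i}y_i+p_i$, and Assumption \ref{ass:contraction} gives
\begin{equation}\label{eq:decay}
\|y_{i+1}\|\leq\theta e^{\delta_*}\|y_i\|+C\leq\theta'\max\{\|y_i\|,r_0\},
\end{equation}
where $r_0>0$ depends only on the loop. Choose $R_c\geq1$ so that the core contains $\{\|y\|\leq r_0\}$, and $C_1$ so that $\|y\|\leq\|x\|$ implies $|y|\leq C_1|x|$. By induction, each $y_i$ lies in the core or satisfies $|y_i|\leq C_1\rho<2^JR_c$. Hence (\ref{eq:decay}) holds along the whole path.

The indices with $\|y_i\|>r_0$ form an initial stretch, along which the norm is multiplied by at most $\theta'$ at each step. Each annulus therefore contains $y_i$ for at most $N_0$ indices, with $N_0$ depending only on the loop. Since $\sum_{j=1}^J(j^{-2}+J^{-1})<3$,
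\begin{equation*}
\sum_i|t_i|\leq N_0\sum_j\delta_j\leq\tfrac12\log\lambda.
\end{equation*}
Put $S_{-1}:=1$ and $S_i:=e^{-(t_0+\dots+t_i)}\leq\sqrt\lambda$. Then $S_ix_i=S_{i-1}y_i+S_ip_i$, and (\ref{eq:scaling}) gives $S_ix_i\xrightarrow{k_i}_{S_i}S_iy_{i+1}$. So the points $S_ix_i$, completed by the last successor, form a $(\sqrt\lambda,\eta\sqrt\lambda)$-run from $x$ with the given word.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:jumps}}]
By (\ref{eq:scaling}), take $W=1$. Let $\nu>0$, and consider a $(1,\eta)$-run $x_0,\dots,x_N$ from $x$, with $\eta\leq1$. We claim that, if $\eta$ is small in terms of $\nu$ and the loop, there are points $y_i$ with
\begin{equation}\label{eq:shadow}
y_0=x,\qquad|y_i-x_i|\leq\nu,\qquad|y_{i+1}-cy_i|>r|y_i|\ \text{ whenever }k_i<\bar k.
\end{equation}

Assume the claim, with $\eta\leq\nu$, and use the $y_i$ as event states. Replace each sampled state strictly between events $i$ and $i+1$ by the nearest point of the ball $\{|\xi-cy_i|\leq r|y_i|\}$. By (\ref{eq:ball}) it was in the corresponding ball for $x_i$, so it moves by at most $(c+r)\nu$. The new sampled states generate the same word. In each sampling period, the initial state, the held state and the final state have changed by at most $C\nu$. Since $(A,E)$ is controllable, a change of $w$ of $\mathcal{L}_\infty$-norm at most $C\nu$ realizes the new states. Taking $C\nu\leq\lambda_0-1$ proves the lemma.

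We prove the claim in two stages. As in (\ref{eq:decay}), $\|x_{i+1}\|\leq\theta'\max\{\|x_i\|,r_0\}$ for a suitable $r_0>0$. Let $i_0$ be the first index with $\|x_{i_0}\|\leq r_0$, or $N$ if there is none.

For $i<i_0$, let $\epsilon_i:=|y_i-x_i|/|x_i|$. Identify a two-dimensional subspace containing $x_i$ and $y_i$ with $\mathbb{C}$. Let $T_i$ multiply by $y_i/x_i$ on this subspace and by $|y_i/x_i|$ on its orthogonal complement. Then $T_i$ is a multiple of an orthogonal map, $T_ix_i=y_i$ and $|T_i-I|=\epsilon_i$. Put $y_{i+1}:=T_ix_i'$. This preserves (\ref{eq:ball}) provided $\epsilon_i<1$, and
\begin{equation*}
|y_{i+1}-x_{i+1}|\leq\epsilon_i|x_i'|+\eta\leq\epsilon_i(|x_{i+1}|+\eta)+\eta.
\end{equation*}
It follows that $1+\epsilon_i\leq\prod_{j\leq i}(1+\eta/|x_j|)$ for $i<i_0$. Geometric decay gives $\sum_{j\leq i}1/|x_j|\leq C/|x_i|\leq C$. Thus $\epsilon_i\leq C\eta/|x_i|$, which is less than $1$ for small $\eta$. Since $|x_i'|\leq C|x_i|$, we obtain $|y_i-x_i|\leq C\eta$ for all $i\leq i_0$.

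For $i>i_0$, first put $y_i:=x_i$. Let $g(y,y'):=|y'-cy|^2-r^2|y|^2$. If $i_0<N$, all points with $i\geq i_0$ are bounded by $C$, so $g(y_i,y_{i+1})\geq-C\eta$ whenever $i\geq i_0$ and $k_i<\bar k$. Now move each $y_i$ with $i=i_0+1,i_0+3,\dots$ by a vector of length $\nu$. Choose this vector orthogonal to the gradient of $g(y_{i-1},\cdot)$ at $y_i$, which is possible because $n\geq2$. If $i<N$, choose its sign so that its inner product with the gradient of $g(\cdot,y_{i+1})$ at $y_i$ is nonnegative. Then $g(y_{i-1},y_i)$ increases by $\nu^2$, and $g(y_i,y_{i+1})$ by at least $(c^2-r^2)\nu^2$. Each pair $(y_i,y_{i+1})$ with $i\geq i_0$ contains exactly one moved point. Hence (\ref{eq:shadow}) holds for small $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $\lambda_0:=\min\{2,\sqrt\lambda\}$ and $\eta:=\lambda_0-1$. Then $\eta\sqrt\lambda\leq\lambda-1$, so the model is $\lambda$-tight by Lemma \ref{lem:rescale}. For strict tightness, take $\eta:=\min\{1,\eta_0\}$ instead and apply Lemma \ref{lem:jumps} with the bound $\sqrt\lambda$.

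We have $J\leq CL$, $2^J\leq C\rho$ and $\lceil1/\delta_j\rceil\leq C(1+\min\{j^2,J\}/\log\lambda)$. The core contributes at most $C_\lambda$ shells and regions. Summing over $j$ gives the bound on the shells. The number of regions is at most
\begin{equation*}
C_\lambda+C_\lambda\sum_{j=1}^Jj^2\,2^{(J-j)(n-1)}\leq C_\lambda\rho^{n-1},
\end{equation*}
since $n\geq2$. Using the finest family of cones in every shell preserves (\ref{eq:cell}) and gives the product dartboard.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:loop}}]
In this proof, $C_d$ and the constants in $O(\cdot)$ depend only on $d$. As $\sigma\to0$ we have $r\to0$ uniformly in $\kappa$, with $0<c-1\leq r^2$ and $a=1-r+O(r^2)$. We take $\sigma_0$ so small that
\begin{equation}\label{eq:a}
a\leq1-r/2,\qquad a^2\geq\beta_1,\qquad a^2\beta>1,
\end{equation}
and decrease it further below.

\emph{Realization.} Let $F:=(M_2-M_1)(M_1-I)^{-1}$ and $G:=M_1-F$. In the coordinates $(s,u)$,
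\begin{equation*}
F=\begin{bmatrix}a&0\\[2pt]-\dfrac{\sqrt5\,a^2\beta_2\varepsilon}{1-a}\,Ue_1&\ a(a\beta_2-\beta_1)\left(a\beta_1I-U^{-1}\right)^{-1}\end{bmatrix}.
\end{equation*}
The only possible real eigenvalue of $U$ is $-1$, so $F$ has no eigenvalue in $(-\infty,0]$. By Lemma \ref{lem:log}, $F=e^{Ah}$ for a real $A$ such that $\Gamma:=\int_0^he^{At}dt$ is invertible. Put $B:=\Gamma^{-1}G$. One sampling period takes the state $\xi$, with held state $x$, to $\xi^+=F\xi+Gx+\Theta$, where $\Theta$ is the contribution of $w$. Hence $M(1)=F+G=M_1$ and $M(2)=FM_1+G=M_2$.

\emph{Stability.} Let $\|\xi\|^2:=s^2+|u|^2$, where $(s,u)$ are the coordinates of $\xi$. In these coordinates, $G$ has a zero first row and norm at most $C_d$. At a sampling instant, after a possible update, either $x=\xi$ or $|\xi-cx|\leq r|x|$. In both cases $\|x-\xi\|\leq C_dr\|\xi\|$. Since $\xi^+-\Theta=M_1\xi+G(x-\xi)$, convexity of the square gives
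\begin{equation*}
\|\xi^+-\Theta\|^2\leq a^2s^2+\left(\beta_1|u|+C_dr\|\xi\|\right)^2
\leq a^2s^2+\beta_1|u|^2+\frac{C_d^2r^2}{1-\beta_1}\|\xi\|^2.
\end{equation*}
By (\ref{eq:a}), this is at most $(1-r/4)\|\xi\|^2$ for small $r$. Also, $\|\Theta\|$ is bounded by a constant times the $\mathcal{L}_2$-norm of $w$ over the period. This gives Assumption \ref{ass:contraction}, exponential stability and a finite $\mathcal{L}_2$-gain.

\emph{The condition at $k=2$.} Let $x\neq0$ have coordinates $(s,u)$. If $|u|\leq|s|/2$, then $|x|\leq\frac32|s|$, and the first Cartesian entry of $M_2x-cx$ has modulus $\frac45(c-a^2)|s|=(\frac85r+O(r^2))|s|>r|x|$. Otherwise, the $u$-coordinate of $M_2x-cx$ has norm at least $(a^2\beta_2-c-O(\varepsilon))|u|$, so $|M_2x-cx|\geq|x|/C_d>r|x|$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{The maps $f_1$, $f_2$ and the choice of $\varepsilon$}]
Call the letter $1$ \emph{admissible} at $z$ if $[z]_1\geq\frac12$, and the letter $2$ if $[z]_1\leq\frac32$. We record four facts.

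(F1) \emph{If $k$ is admissible at $z\in\mathcal{K}$, then $f_k(z)\in\mathcal{K}_0$, and $\mathcal{K}_0$ lies in the interior of $\mathcal{K}$.} For $j<d$, the $j$-th entry of $f_k(z)$ is in $\beta_k\mu^{-j}[-5,4]$. The last entry is $-\beta_ky$ with $y\in[\frac12,4]$ or $y\in[\sqrt5-5,\sqrt5+\frac32]$. In both cases $-y\in[-4,\frac{16}5]=\mu^{-d}[-5,4]$. Now use $\beta_k\leq\beta_2<\mu$.

(F2) \emph{If a word never has $k_i=k_{i+d}=1$, then $P_j/P_i\geq\beta^{j-i}/C_d$ for $i\leq j$.} Indeed, any $2d$ consecutive letters include at least $d$ twos. We fix an integer $p\geq1$, depending only on $d$, such that $P_{i+p}/P_i\geq2\cdot3^d$ for these words.

(F3) \emph{There is $\delta\in(0,\frac12]$, depending only on $d$, such that in any sequence $z_0,\dots,z_{p-1}$ with $z_{i+1}=f_{k_i}(z_i)$, at most $d$ terms satisfy $|[z_i]_1-1|\leq\delta$.} Among any $d+1$ indices there are two, $i<j$, that are congruent modulo $d$. Then $[z_j]_1=\omega[z_i]_1+\omega'\sqrt5$, where $(\omega,\omega')$ belongs to a finite set of rational pairs and $|\omega|=P_j/P_i$. The denominators of $\beta_1$ and $\beta_2$ are divisible by $5$ and their numerators are not, so $\omega\neq1$. Since $\sqrt5$ is irrational, $\omega+\omega'\sqrt5\neq1$. It suffices to take $\delta<|\omega+\omega'\sqrt5-1|/(1+|\omega|)$ for all these pairs.

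(F4) \emph{For small $\varepsilon$ and $z\in\mathcal{K}$, the function $H(z):=|M_1x-cx|-r|x|$, where $x=v+\varepsilon(0,z)$, is positive if $[z]_1\geq1+\delta/2$ and negative if $[z]_1\leq1-\delta/2$.} We have $cx-M_1x=(c-a)v+\varepsilon(0,(cI-a\beta_1U)z)$. Fix $\sigma$ and $\kappa$, and expand both norms to first order in $\varepsilon$. By (\ref{eq:chi}), uniformly on $\mathcal{K}$,
\begin{align*}
H(z)&=c-r-a+\varepsilon(c-r)\,v^{\mathrm{T}}\big(0,(I-\beta_1U)z\big)+O(\varepsilon^2)\\
&=(c-r)\chi\varepsilon\,([z]_1-1)+O(\varepsilon^2).
\end{align*}

We fix $\varepsilon\leq r^2$ such that (F4) holds and $\varepsilon|z|\leq\frac12$ on $\mathcal{K}$. A state of height $s$ with direction in $\mathcal{K}$ then has norm between $s/2$ and $2s$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:runs}}]
We have $|x_{i+1}-M_{k_i}x_i|\leq CV$. Since $a<1$, the heights satisfy $|s_i-\alpha_is|\leq CV$, so $s_i\geq\alpha_is/2$ when $C_0$ is large. In particular $|z_0-z|\leq CV/s$, and $z_0\in\mathcal{K}$.

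Suppose $z_i\in\mathcal{K}$. At the first sampling instant, the difference between the two sides of (\ref{eq:ball}) is within $CV$ of $s_iH(z_i)$. By (F4) and compactness, $k_i$ is admissible at $z_i$ when $C_0$ is large. Dividing the $u$-coordinate of $x_{i+1}$ by $\varepsilon s_{i+1}$ gives (a). The error in (a) is at most $C/C_0$, so (F1) gives $z_{i+1}\in\mathcal{K}$ for large $C_0$. This completes the induction.

If $k_i=1$, then $[z_i]_1\geq\frac12$. This entry changes sign, and returns to the first position after $d$ steps without being translated. So $[z_{i+d}]_1$ is within $C/C_0$ of a negative number, and the letter $1$ is not admissible at $z_{i+d}$. This proves (b), and (c) follows from (F2).
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:separation}}]
If $R/4<C_0V$, the statement holds because $\mathcal{K}_0$ is bounded. Otherwise, let $N$ be the largest index with $\alpha_NR/4\geq C_0V$, so that $\alpha_N\leq CV/R$. Apply Lemma \ref{lem:runs} to runs from $x$ and $\tilde x$ whose word is the prefix of length $N$. Since $f_k$ is a similarity of ratio $\beta_k$,
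\begin{equation*}
|z_{i+1}-\tilde z_{i+1}|\geq\beta_{k_i}|z_i-\tilde z_i|-\frac{CV}{\alpha_{i+1}R}.
\end{equation*}
Dividing by $P_{i+1}$ and summing gives
\begin{equation*}
|z-\tilde z|\leq\frac{\operatorname{diam}\mathcal{K}}{P_N}+\frac{CV}R\sum_{i=0}^N\frac1{\alpha_iP_i}.
\end{equation*}
By Lemma \ref{lem:runs}(c), $\alpha_iP_i\geq(a^2\beta)^i/C$, and $a^2\beta>1$ by (\ref{eq:a}). So the sum is bounded, and $1/P_N\leq C\alpha_N\leq CV/R$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:regions}}]
Let $x,\tilde x$ lie in one region, with norm $R$ and directions $z,\tilde z\in\mathcal{K}_0$. All prefixes of the unperturbed traffic from $x$ belong to $\mathrm{Tr}([x])=\mathrm{Tr}([\tilde x])$. Tightness and Lemma \ref{lem:separation}, with $V=\lambda W$, give
\begin{equation}\label{eq:diameter}
|z-\tilde z|\leq C\lambda/\rho.
\end{equation}
Covering the $d$-dimensional box $\mathcal{K}_0$ takes at least $(\rho/\lambda)^d/C$ sets of this diameter.
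\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary \ref{cor:features}}]
(i) By (F4), $H(te_1)=0$ for some $t\in[\frac34,\frac54]$. Let $x$ have height $R/2$ and direction $z=te_1$. For $w=0$ its inter-event time is $2$, and arbitrarily small perturbations can make it $1$. So $([x],1,[M_2x])$ is a transition. Let $\pi$ be any prefix of the unperturbed traffic from $M_2x$. By tightness, $1\pi$ is the word of a $(\lambda W,\lambda W)$-run from $x$. The state $x_1$ of this run is within $C\lambda W$ of $M_1x$, so $\pi\in\mathcal{T}(M_1x;C\lambda W,C\lambda W)$. By (F1), Lemma \ref{lem:separation} applies to $M_1x$ and $M_2x$. It gives $\sqrt5\leq|f_1(z)-f_2(z)|\leq C\lambda/\rho$.

(ii) Consider the points $(t,\tau,1,\tau,\tau^2,\dots,\tau^{n-3})$, read as $(t,\tau,1)$ for $n=3$, and scale them to norm $R$. Let $t$ take the value $1$ and a fixed value $t_1>1$ close to $1$. As $\tau\downarrow0$, each ratio of consecutive entries tends to $0$ from above for both points, or to $+\infty$ for both. For small $\tau$, the two points therefore lie in the same open sector of each coordinate plane, and hence in the same region. Their directions tend to two distinct interior points of $\mathcal{K}_0$, which do not depend on the model. Now apply (\ref{eq:diameter}).

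Finally, since $E=I$ and $\Gamma$ is invertible, a perturbation bounded by $CR$ can move the state between any two points of the ball $\{|x|\leq R\}$ in one period. Staying at $x$ for two periods gives the letter $2$. Moving to $-x$, or to a nonzero point if $x=0$, gives the letter $1$. So every word over $\{1,2\}$ belongs to $\mathcal{T}(x;CR,0)$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:shells}}]
Let $|\cdot|_*$ be the Euclidean or ellipsoidal norm that defines the shells, and let $\mathcal{B}:=\{\log R_j:0<j<q_2\}$. For parameters $\tau\in(0,1)$ and $\gamma\in(0,1]$, chosen below, put
\begin{equation*}
\varphi(\ell):=\tau\min\{\gamma,\operatorname{dist}(\ell,\mathcal{B})\}.
\end{equation*}
This function is $\tau$-Lipschitz. For $x\neq0$, the points $x$ and $e^{-\varphi(\log|x|_*)}x$ lie on the same ray and in the same shell, hence in the same region.

Start from $x_0$ with height $s_0=R/2$ and direction $z_0\in\mathcal{K}_0$, and define
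\begin{equation*}
\ell_i:=\log|x_i|_*,\qquad x_{i+1}:=e^{-\varphi(\ell_i)}M_{k_i}x_i,\qquad D_i:=\sum_{j<i}\varphi(\ell_j),
\end{equation*}
where $k_i$ is the unperturbed inter-event time of $x_i$. Each $([x_i],k_i,[x_{i+1}])$ is a transition of the model. The directions $z_i$ and the letters $k_i$ are those of the unperturbed loop, so Lemma \ref{lem:runs} applies to them with $V=0$. With $\psi(z):=\log|v+\varepsilon(0,z)|_*$, the heights and the logarithmic radii are
\begin{equation}\label{eq:ell}
s_i=\alpha_is_0e^{-D_i},\qquad\ell_i=\log(\alpha_is_0)-D_i+\psi(z_i).
\end{equation}
Let $N:=\lceil L/2\rceil$. We bound the drift $D_N$ from above for every $z_0$, and from below on average.

\emph{Step 1: tightness limits the drift.} Since $\Gamma$ is invertible, there is $c_0\in(0,\frac12]$ such that a perturbation bounded by $W$ can move any $x$ with direction in $\mathcal{K}$ and height at most $c_0W$ to $-x$ in one period, and back in the next. Each of these moves triggers an event.

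Let $N'$ be the first index with $s_{N'}\leq c_0W$. We have $s_{i+1}/s_i\in[e^{-2},a]$, so $N'\geq N$ and $s_{N'}\geq e^{-2}c_0W$. The word $k_0\cdots k_{N'-1}$ followed by $d+1$ ones belongs to $\mathrm{Tr}([x_0])$, and thus to $\mathcal{T}(x_0;\lambda W,\lambda W)$. It violates Lemma \ref{lem:runs}(b). The hypothesis of that lemma must therefore fail, that is, $a^{d+1}\alpha_{N'}s_0<C_0\lambda W$. By (\ref{eq:ell}),
\begin{equation}\label{eq:driftupper}
D_N\leq D_{N'}\leq\log\lambda+C.
\end{equation}

\emph{Step 2: most cylinders have long images.} Let $z_0$ be uniformly distributed on a fixed line segment in $\mathcal{K}_0$, of length $l_0>0$. A \emph{cylinder of order $i$} is a maximal subsegment $\mathcal{I}$ on which $k_0,\dots,k_{i-1}$ are constant. On $\mathcal{I}$, the map $z_0\mapsto z_i$ is a similarity of ratio $P_{\mathcal{I}}:=P_i$. Let $l_{\mathcal{I}}$ be the length of its image. Then $\mathcal{I}$ has probability $l_{\mathcal{I}}/(P_{\mathcal{I}}l_0)$, and conditionally on $\mathcal{I}$ the point $z_i$ is uniform on this image.

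Follow a segment in $\mathcal{K}$ of length at most $\delta':=\delta/(2\beta_2^p)$ for $p$ steps. Its pieces have length at most $\delta/2$. A piece is cut when it contains points with both letters. It then splits into at most three pieces, because the event condition is a quadratic inequality. By (F4), all points of a piece that is cut satisfy $|[z]_1-1|\leq\delta$. By (F3), each point takes part in at most $d$ cuts. So at most $3^d$ pieces result.

Consequently, a cylinder $\mathcal{I}$ of order $i$ contains at most $3^d(1+l_{\mathcal{I}}/\delta')$ cylinders of order $i+p$. Let $Z_i:=\sum_{\mathcal{I}}1/P_{\mathcal{I}}$, the sum being over the cylinders of order $i$. By (F2),
\begin{equation*}
Z_{i+p}\leq\sum_{\mathcal{I}}\frac{1+l_{\mathcal{I}}/\delta'}{2P_{\mathcal{I}}}=\frac{Z_i}2+\frac{l_0}{2\delta'}.
\end{equation*}
Hence $Z_i\leq C$ for all $i$. The cylinders with $l_{\mathcal{I}}<l_*$ have total probability at most $l_*Z_i/l_0$. We fix $l_*>0$ so that this is at most $\frac18$ for all $i$, and call the other cylinders \emph{long}.

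\emph{Step 3: the radius does not concentrate.} On a cylinder of order $i$, let $\Lambda_j$ be the Lipschitz constant of $D_j$ as a function of $z_0$, for $j\leq i$. The function $\psi$ is Lipschitz on $\mathcal{K}$, so (\ref{eq:ell}) gives $\Lambda_0=0$ and $\Lambda_{j+1}\leq(1+\tau)\Lambda_j+C\tau P_j$. If $1+\tau\leq\sqrt\beta$, Lemma \ref{lem:runs}(c) yields
\begin{equation*}
\Lambda_i\leq C\tau\sum_{j<i}(1+\tau)^{i-j}P_j\leq C\tau P_i.
\end{equation*}
Thus $D_i$ is $C\tau$-Lipschitz as a function of $z_i$, with $C$ independent of $\tau$, $\gamma$ and $\mathcal{B}$.

Parametrize the image of a long cylinder by arc length $t$. Then $|v+\varepsilon(0,z_i)|_*^2$ is a quadratic polynomial in $t$, with leading coefficient at least $1/C$ and values at most $C$ on the image. If $t_*\in\mathbb{R}$ is its minimizer, then $|d\psi/dt|\geq|t-t_*|/C$. Discard the points with $|t-t_*|<l_*/16$, which have conditional probability at most $\frac18$. At most two intervals remain. On each of them, $\psi$ is monotone with slope at least $1/C$ in modulus. We now fix $\tau$, independently of the model and of $\rho$ and $\lambda$, so small that the same is true of $\ell_i$, with half that slope. For each point of $\mathcal{B}$, the conditional probability that $z_i$ is retained and $\ell_i$ is within $\gamma$ of that point is then at most $C\gamma$.

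On any cylinder, $\ell_i$ varies by at most a constant $C_2$. Let $\nu(\ell)$ be the number of points of $\mathcal{B}$ within distance $C_2+1$ of $\ell$. A point of $\mathcal{B}$ that is within $\gamma$ of $\ell_i$ somewhere on a cylinder is counted by $\nu(\ell_i)$ everywhere on that cylinder. Summing over the cylinders,
\begin{equation}\label{eq:near}
\mathbb{P}\left(\operatorname{dist}(\ell_i,\mathcal{B})<\gamma\right)\leq\tfrac18+\tfrac18+C\gamma\,\mathbb{E}\,\nu(\ell_i).
\end{equation}

\emph{Step 4: the average drift.} By (\ref{eq:ell}), $\ell_j-\ell_i\leq(j-i)\log a+C$ for $i\leq j$. Along any path, each point of $\mathcal{B}$ is therefore counted by $\nu(\ell_i)$ for at most $C$ indices $i$, and $\sum_i\nu(\ell_i)\leq Cq_2$. So the probabilities in (\ref{eq:near}), summed over $i<N$, total at most $N/4+C_3\gamma q_2$ for a constant $C_3$. Take $\gamma:=\min\{1,N/(4C_3q_2)\}$. Then the expected number of indices $i<N$ with $\varphi(\ell_i)=\tau\gamma$ is at least $N/2$, and
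\begin{equation*}
\mathbb{E}\,D_N\geq\frac{\tau\gamma N}2\geq\frac1C\min\left\{L,\frac{L^2}{q_2}\right\}.
\end{equation*}
Comparing with (\ref{eq:driftupper}) proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
The upper bounds follow from Theorem \ref{thm:upper}. Its strict version applies to the example by Lemma \ref{lem:loop}, since $E=I$. A strictly tight model is tight, so it suffices to prove the lower bounds for tight models.

Theorem \ref{thm:regions} gives the first lower bound. Theorem \ref{thm:shells} gives $\min\{L,L^2/q_2\}\leq C_4(1+\log\lambda)$ for a constant $C_4$. When $L>C_4(1+\log\lambda)$, this forces
\begin{equation*}
q_2\geq\frac{L^2}{C_4(1+\log\lambda)}.
\end{equation*}
This proves the second lower bound and its version for $4\leq\lambda\leq\rho^{1/C}$. In a product dartboard, the sphere $\{|x|=R\}$ lies in a single shell, so Theorem \ref{thm:regions} gives $q_1\geq(\rho/\lambda)^{n-1}/C$. The number of regions is $q_1q_2$, which gives the third lower bound.
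\end{IEEEproof}

\end{document}
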